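# The Price of Removing Shortcuts: Curvature and Training Time with Tailored Rectifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tailored rectifiers give a deep network without shortcuts the same C map as a ResNet, yet SGD trains it more slowly. Zhang, Botev and Martens conjectured that curvature is responsible. We prove a quantitative form of this conjecture for fully-connected networks. With $n$ examples and width $m$, the median curvature of a tailored vanilla network is $O(m/n)$ times its mean curvature, at every depth. For a deep ResNet that initially computes *the same function*, this ratio is $1$ up to logarithms. In the lazy regime, fitting random labels by SGD takes $\tilde\Theta(n/m)$ epochs without shortcuts at the best depth, and $\tilde O(1)$ epochs with them. For narrow networks, a polynomial gap for gradient descent persists outside the lazy regime, provided that training is stable. Finally, we show that a fixed tridiagonal preconditioner across layers gives the vanilla network the same guarantee as the ResNet.

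## 1 Introduction

The usual account of why shortcut connections help is that they keep signals from degenerating with depth. Martens et al. (2021) and Zhang et al. (2022) showed that transforming the activation function has the same effect. In particular, a vanilla network built from the Tailored Rectifier (TReLU) of Zhang et al. has exactly the C map of a rescaled ResNet.

Nevertheless, SGD trains these networks markedly more slowly than ResNets. Zhang et al. (2022, Section 5.5) conjectured that their loss has worse curvature. He et al. (2023) met a similar slowdown in transformers. He and Hofmann (2024) could not eliminate it when removing the shortcuts around MLP blocks, and identified it as something signal propagation theory fails to explain. This leaves open whether the slowdown is a constant factor that tuning or extra depth could remove.

We show that the slowdown grows with the dataset. Tailoring makes each layer nearly linear, so the gradients of neighbouring layers nearly coincide after a change of basis. Of the $Lm^2$ parameter directions, only $O(m^2)$ carry most of the curvature. These directions limit the learning rate, while the others are needed to fit the data. Our results are as follows.

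- We determine the resulting loss of conditioning up to logarithms (Theorems 1 and 2), and its cost for SGD in the lazy regime (Theorem 3).
- We prove a polynomial separation that allows features to move during training (Theorem 4 and Corollary 1).
- We remove the loss by taking second differences of the gradient along depth (Section 4.2).

| Model | median / mean curvature | SGD epochs (lazy regime) |
|---|---|---|
| Vanilla TReLU, any depth | $O(m/n)$ | $\Omega(n/m)$ |
| Vanilla TReLU, best depth | $\tilde\Theta(m/n)$ | $\tilde\Theta(n/m)$ |
| ResNet with the same initial function | $\tilde\Theta(1)$ | $\tilde O(1)$ |
| Vanilla TReLU, preconditioned | $\tilde\Theta(1)$ | $\tilde O(1)$ |

*Table 1: Tildes hide powers of $\log n$. The last two rows hold once the number of parameters exceeds the number of scalar labels by a polylogarithmic factor.*

## 2 Background

### 2.1 Tailored rectifiers

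The normalized Leaky ReLU with negative slope $\alpha\in[0,1]$ is
$$\phi(z)=az+b|z|,\qquad a=\frac{1+\alpha}{\sqrt{2(1+\alpha^2)}},\qquad b=\frac{1-\alpha}{\sqrt{2(1+\alpha^2)}},$$
so that $a^2+b^2=1$. Its local C map is $\mathcal C(u)=u+\frac{2b^2}{\pi}g(u)$, where $g(u)=\sqrt{1-u^2}-u\arccos u$.

At depth $L$, TReLU chooses $\alpha$ so that $L$ iterations of $\mathcal C$ send $0$ to a fixed $\eta\in(0,1)$. Since $g$ is decreasing and $g(0)=1$, this forces
$$\pi\eta/2\le Lb^2\le \pi\eta/(2g(\eta)).\tag{1}$$

The **vanilla network** is
$$x^0=x,\qquad x^l=\phi(W_lx^{l-1}),\qquad F_\theta(x)=x^L\in\mathbb R^m .$$
Its initial weights $W_l^0$ are independent Haar orthogonal $m\times m$ matrices.

Throughout, $C$ and $c$ denote sufficiently large and small positive constants that depend only on $\eta$. The inputs $x_1,\dots,x_n$ are fixed unit vectors, and we assume
$$|\langle x_i,x_j\rangle|\le 1/2\quad(i\ne j),\qquad C\log n\le m\le n/4,\qquad L\ge C.$$
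"With high probability" (w.h.p.) means with probability at least $1-C/n$ over the initialization. Unmarked norms are Euclidean for vectors and parameter tuples, and operator norms for matrices.

### 2.2 Residual counterparts

Put $U_0=I$ and $U_l=W_l^0\cdots W_1^0$. The matrices $U_1,\dots,U_L$ are again independent and Haar. At initialization, $y^l=U_l^\top x^l$ satisfies
$$y^l=f_l(y^{l-1}),\qquad f_l(y)=ay+b\,U_l^\top|U_ly|,\tag{2}$$
where the absolute value is entrywise.

The **twin ResNet** is
$$y^l=ay^{l-1}+b\,B_l|V_ly^{l-1}|,$$
with output $U_Ly^L$. Its trainable weights start at $V_l=U_l$ and $B_l=U_l^\top$. Thus it starts with the same function as the vanilla network, and with the same hidden representations up to orthogonal transformations.

We also consider the **rescaled ResNet** of Zhang et al. (2022), with the shortcut weight that matches the C map of TReLU:
$$y^l=\sqrt{1-2b^2}\,y^{l-1}+2b\,B_l\,\mathrm{ReLU}(V_ly^{l-1}).$$
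Its output is $y^L$, and its weights start as independent Haar matrices.

### 2.3 Curvature and training

The labels $z_i$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. For an output scale $\kappa\ge1$ we use the centered square loss
$$\mathcal L(\theta)=\frac1{2n}\sum_i\big\|\kappa\,(F_\theta(x_i)-F_{\theta_0}(x_i))-z_i\big\|^2,\qquad \mathcal L(\theta_0)=\tfrac12 .$$
Large $\kappa$ gives lazy training (Chizat et al., 2019). At $\kappa=1$, fitting the labels requires the last representation to move by order one.

Let $\mathcal J_i$ be the Jacobian of $F_\theta(x_i)$ in $\theta$. The tangent kernel $\Theta$ is the $nm\times nm$ matrix with blocks $\Theta_{ij}=\mathcal J_i\mathcal J_j^\top$. Up to the factor $\kappa^2/n$, its nonzero eigenvalues are those of the Gauss–Newton matrix. We write its eigenvalues as $\lambda_1\ge\dots\ge\lambda_{nm}=\lambda_{\min}$, with mean $\bar\lambda$ and median $\lambda_{\rm med}=\lambda_{\lceil nm/2\rceil}$. They are evaluated at $\theta_0$ unless stated otherwise.

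An SGD step is $\theta\leftarrow\theta-\gamma\kappa^{-2}\nabla\mathcal L_{\rm batch}$, where $\mathcal L_{\rm batch}$ averages over a fresh uniform batch of fixed size. Put
$$\gamma_*=1/\max_i\|\Theta_{ii}\|.$$
In the linearized model, $2\gamma_*$ is the largest learning rate at which a single-example step cannot increase the error on that example.

## 3 Existing Explanations and Their Limitations

Huang et al. (2020) and Barzilai et al. (2023) compare infinite-width kernels of vanilla and residual networks. Their vanilla networks are untailored, so they suffer from the degeneration that tailoring was designed to prevent. Zhao et al. (2024) bound the Gauss–Newton condition number and find a benefit from shortcuts in deep linear networks. For shaped activations, Li et al. (2022) derive the limiting covariance process, and Li and Nica (2024) relate it to that of ResNets. No statistic of these covariances can distinguish a vanilla network from its twin.

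Bombari et al. (2022) obtain well-conditioned tangent kernels for deep smooth networks when a single layer has more parameters than there are labels. We study the opposite regime, in which many layers must share the task of fitting the data. Chizat (2025) shows that depth acts as additional width in ResNets. Theorem 1 shows that it does not have this effect on the curvature of tailored vanilla networks.

Our starting point is a fact about deep *linear* networks. Their layer gradients satisfy $W_{l+1}^\top\nabla_{l+1}=\nabla_lW_l^\top$, the identity behind balancedness (Arora et al., 2018a; Du et al., 2018). Their Fisher matrix is correspondingly of low rank (Bernacchia et al., 2018). This is harmless for a linear network, because the flat directions do not change its function. A tailored network needs the corresponding directions to fit the data.

## 4 Curvature without Shortcuts

All proofs are in Appendix B.

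### 4.1 Vanilla networks

**Theorem 1.** *For the vanilla TReLU network of any depth, w.h.p. $cL\,I\preceq\Theta_{ii}\preceq CL\,I$ for all $i$, and*
$$\sum_{j>Km^2}\lambda_j\le \frac CK\operatorname{tr}\Theta\qquad\text{for all integers }1\le K\le n.\tag{3}$$
*In particular, $\lambda_{\rm med}\le C(m/n)\bar\lambda$ and $\lambda_1\ge cnL/m$.*

So at least half of the spectrum is small, however many layers are added. When the overparameterization is moderate, the same effect occurs far from initialization and for other nearly linear activations.

**Proposition 1.** *Let $\phi$ be any continuous, piecewise smooth activation with $\phi(0)=0$ and $|\phi'-a|\le b$, where $a-b\ge1/2$. Take any weights for which every product of at most $\ell$ consecutive matrices, and its inverse, has norm at most $\Lambda$. At these weights,*
$$\sum_{j>\lceil L/\ell\rceil m^2}\lambda_j\le16\Lambda^6b^2\ell^2\operatorname{tr}\Theta .$$

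Let $\sigma=Lm/n\ge1$ be the number of parameters per scalar label. Under (1), the choice $\ell=\lceil L/\lfloor n/4m\rfloor\rceil=O(\sigma)$ gives $\lambda_{\rm med}\le C\Lambda^6\sigma\,(m/n)\bar\lambda$.

### 4.2 ResNets, and a preconditioner along depth

Since neighbouring layer gradients are nearly redundant, it is natural to train along their differences. Write
$$W_l=W_l^0+W_l^0R_{l-1}-R_lW_l^0,\qquad R_0=R_L=0,$$
and train $R_1,\dots,R_{L-1}$ from zero. We call this the **preconditioned network**. If $\nabla_l$ is the gradient in $W_l$, then the gradient in $R_l$ is
$$H_l=(W^0_{l+1})^\top\nabla_{l+1}-\nabla_l(W^0_l)^\top.\tag{4}$$

Equivalently, one trains the vanilla network but replaces each interior gradient $\nabla_l$ by
$$2\nabla_l-W_l^0\,\nabla_{l-1}(W^0_{l-1})^\top-(W^0_{l+1})^\top\nabla_{l+1}W^0_l .$$
This is a discrete Laplacian along depth. It takes four matrix products per layer, and needs no curvature estimates or inverses. The trained network has no shortcuts.

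Martens and Grosse (2015) proposed a data-dependent block-tridiagonal approximation of the inverse Fisher matrix. The operator above has the same sparsity pattern, with coefficients fixed by the initialization.

**Theorem 2.** *Suppose $Lm\ge Cn\log^5n$. W.h.p. the twin ResNet and the preconditioned network satisfy*
$$\max_i\|\Theta_{ii}\|\le C,\qquad\lambda_{\min}\ge c\log^{-5/2}n,\tag{5}$$
*and the vanilla network satisfies $\lambda_{\min}\ge c\bar\lambda/(L\log^{5/2}n)$. If $L\ge Cn\log^5n$, then (5) also holds w.h.p. for the rescaled ResNet.*

The first depth requirement is optimal up to logarithms, since $\Theta$ is singular when there are fewer than $nm$ parameters. At $L=\lceil Cn\log^5n/m\rceil$, the vanilla lower bound matches Theorem 1 up to logarithms. The ResNet lower bounds use only the gradients in $B_l$, so they do not rely on having more trainable parameters.

## 5 Training without Shortcuts

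### 5.1 The lazy regime

**Theorem 3.** *Let $\kappa\ge(nL)^C$. W.h.p. the following hold for every batch size, with expectations over labels and batches.*

1. *For the vanilla network of any depth and any $\gamma\le2\gamma_*$, we have $\mathbb E\mathcal L(\theta_t)\ge1/5$ for all $t\le cn^2/m$.*
2. *For the two ResNets and the preconditioned network, at the depths in Theorem 2, the rate $\gamma_*$ gives $\mathbb E\mathcal L(\theta_t)\le1/n$ at $t=\lceil Cn\log^4n\rceil$.*
3. *For the vanilla network of depth $\lceil Cn\log^5n/m\rceil$, the rate $\gamma_*$ gives $\mathbb E\mathcal L(\theta_t)\le1/n$ at $t=\lceil C(n^2/m)\log^9n\rceil$.*

Batch size one gives the epoch counts in Table 1.

### 5.2 Beyond the lazy regime

A tangent kernel bound leaves open the possibility that feature learning closes the gap. To address this, call $\theta$ **$\Lambda$-stable** if every subnetwork of consecutive layers is $\Lambda$-Lipschitz. In the setting below, the initialization is $n^{o(1)}$-stable (Lemma 4). Stability therefore asks that training preserve the absence of exploding signals. It does not require features, activation patterns or the tangent kernel to stay near their initial values.

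**Theorem 4.** *Fix $A\ge1$ and $\zeta>0$. Let $n\to\infty$ with $m=n^{o(1)}$, $1\le\Lambda=n^{o(1)}$, $n\le L\le n^A$ and $1\le\kappa\le n^A$. Put*
$$T_*=\max\{n^{6/5},\ n^3/L^{3/2}\}.$$
*With probability tending to one over the initialization and labels, every $\Lambda$-stable vanilla network with $\mathcal L(\theta)\le1/32$ satisfies*
$$\kappa^2L\,\|\theta-\theta_0\|^2\ge n^{-\zeta}\,T_* .$$

The theorem applies however $\theta$ was found. For gradient descent it bounds the running time.

**Corollary 1.** *On the event of Theorem 4, run full-batch gradient descent with rates $\gamma_t\le\Lambda/L$. Suppose that each step achieves sufficient decrease:*
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\Lambda^{-1}\gamma_t\kappa^{-2}\|\nabla\mathcal L(\theta_t)\|^2 .$$
*Then reaching a $\Lambda$-stable network of loss at most $1/32$ takes at least $2\Lambda^{-2}n^{-\zeta}T_*$ steps.*

By Theorem 1, the linear stability threshold at initialization is $2n/\lambda_1\le Cm/L$. The corollary therefore covers rates up to $n^{o(1)}$ times this threshold.

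Under these conditions, the vanilla network needs $n^{3/2-o(1)}$ steps at depth $n^{1+o(1)}$, and $n^{6/5-o(1)}$ steps at every larger polynomial depth. This holds at every output scale from $1$ to any polynomial. By Theorem 3, at a polynomial output scale the twin ResNet and the preconditioned network need only $\tilde O(n)$ full-batch steps. Their rate $\gamma_*$ is below their own stability threshold.

## 6 Conclusions

A tailored vanilla network can share its entire initial function with a ResNet and still be polynomially slower to train. The cause is redundancy between the gradients of neighbouring layers, which a preconditioner along depth removes.

The results have limits. They concern fully-connected networks without biases, and the training bounds concern random labels under the square loss. The convergence guarantees are for the lazy regime. Outside that regime our lower bound assumes stability, and we do not know whether its exponent can be raised to $2$. We have not analysed K-FAC or tested the preconditioner experimentally.

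## References

- S. Arora, N. Cohen, E. Hazan (2018a). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
- S. Arora, R. Ge, B. Neyshabur, Y. Zhang (2018b). Stronger generalization bounds for deep nets via a compression approach. ICML.
- P. Bartlett, D. Foster, M. Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. NeurIPS.
- D. Barzilai, A. Geifman, M. Galun, R. Basri (2023). A kernel perspective of skip connections in convolutional networks. arXiv:2211.14810.
- A. Bernacchia, M. Lengyel, G. Hennequin (2018). Exact natural gradient in deep linear networks and its application to the nonlinear case. NeurIPS.
- S. Bombari, M. H. Amani, M. Mondelli (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.
- L. Chizat (2025). The hidden width of deep ResNets. arXiv:2509.10167.
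- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. NeurIPS.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- B. He et al. (2023). Deep transformers without shortcuts. ICLR.
- B. He, T. Hofmann (2024). Simplifying transformer blocks. arXiv:2311.01906.
- K. Huang, Y. Wang, M. Tao, T. Zhao (2020). Why do deep residual networks generalize better than deep feedforward networks? arXiv:2002.06262.
- M. Li, M. Nica (2024). Differential equation scaling limits of shaped and unshaped neural networks. TMLR.
- M. Li, M. Nica, D. Roy (2022). The neural covariance SDE. NeurIPS.
- J. Martens, R. Grosse (2015). Optimizing neural networks with Kronecker-factored approximate curvature. ICML.
- J. Martens et al. (2021). Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
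- S. Oymak, M. Soltanolkotabi (2020). Toward moderate overparameterization. IEEE JSAIT.
- T. Strohmer, R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl.
- J. Tropp (2011). User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01.
- G. Zhang, A. Botev, J. Martens (2022). Deep learning without shortcuts: shaping the kernel with tailored rectifiers. arXiv:2203.08120.
- J. Zhao, S. P. Singh, A. Lucchi (2024). Theoretical characterisation of the Gauss-Newton conditioning in neural networks. arXiv:2411.02139.

## A Background

Call $X$ *$v$-subgaussian* if $\mathbb Ee^{tX}\le e^{vt^2/2}$ for all real $t$. We use three standard tools.

**Maximal inequality.** If $X_1,\dots,X_k$ are adapted and conditionally $v$-subgaussian, then $\Pr(\max_l\sum_{j\le l}X_j\ge u)\le e^{-u^2/(2kv)}$.

**The sphere.** Let $u$ be a uniform unit vector in $\mathbb R^d$, with $d\ge3$. Every centered $1$-Lipschitz function of $u$ is $C/d$-subgaussian. Also, $\Pr(|u_1|\le t)\le t\sqrt d$.

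**Adapted matrix Chernoff bound** (Tropp, 2011). Let $X_k$ be an adapted sequence of $d\times d$ matrices with $0\preceq X_k\preceq RI$. For $\mu>0$,
$$\Pr\Big(\lambda_{\min}\Big(\sum X_k\Big)\le\frac\mu2\ \text{ and }\ \lambda_{\min}\Big(\sum\mathbb E_{k-1}X_k\Big)\ge\mu\Big)\le d\,e^{-\mu/(8R)} .$$

## B Technical Results and Proofs

### B.1 Jacobians at initialization

We use the coordinates (2) for the vanilla network. In every model, the Jacobian of layer $l$ has the form
$$D_l=a'I+bN_l,\qquad 1-2b^2\le a'\le1,\qquad\|N_l\|\le2 .$$
For (2), $N_l=U_l^\top\operatorname{diag}(\operatorname{sgn}(U_ly^{l-1}))U_l$. For the rescaled ResNet, $N_l=2B_l\operatorname{diag}(\mathbf 1[V_ly^{l-1}>0])V_l$. Put $J_{s,t}=D_t\cdots D_{s+1}$. By homogeneity, $y^t=J_{s,t}y^s$.

**Lemma 1.** *Fix $s<t$, $q\ge1$, and a nonzero state $y^s$ that depends only on the first $s$ layers. With probability at least $1-Ce^{-q^2m}$, for all $l\in[s,t]$,*
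$$\|J_{s,l}\|,\ \|J_{s,l}^{-1}\|\le e^{Cq},\qquad\|J_{s,l}-I\|\le e^{Cq}\sqrt{(t-s)/L}.$$

*Proof.* We first show that, given the earlier layers, $\langle u,N_lv\rangle$ is $C/m$-subgaussian for unit vectors $u,v$. For the rescaled ResNet, condition on $V_l$ and use the Haar distribution of $B_l$.

For (2), flip the signs of the rows of $U_l$ independently. This shows that $N_l$ has the law of $U^\top\operatorname{diag}(\epsilon)U$, with $U$ Haar and $\epsilon$ an independent uniform sign vector. So $\langle v,N_lv\rangle$ has the law of $\sum_j\epsilon_jw_j^2$, with $w$ uniform on the sphere. Given $\epsilon$, this is a $2$-Lipschitz function of $w$. Its conditional mean $\sum_j\epsilon_j/m$ is $1/m$-subgaussian. This proves the claim for $u=v$, and polarization gives the general case.

For a unit vector $v$,
$$\log\|D_lv\|^2\le2a'b\langle v,N_lv\rangle+4b^2,\qquad\log\|D_l^{-\top}v\|^2\le-2b\langle v,N_lv\rangle+Cb^2 .$$
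Sum these inequalities along the normalized trajectories of a fixed unit vector $v$. By (1) and the maximal inequality, $\|J_{s,l}v\|$ and $\|J_{s,l}^{-\top}v\|$ stay below $e^{Cq}$, except with probability $2e^{-6q^2m}$. A $1/4$-net of size $9^m$ gives the first two bounds.

For the third, write
$$J_{s,l}-I=\sum_{k=s+1}^l\big((a'-1)I+bN_k\big)J_{s,k-1},$$
and stop the sum when the first bound fails. The terms containing $a'-1$ contribute at most $e^{Cq}(t-s)/L$. Tested against fixed unit vectors $u,v$, each remaining term is conditionally $e^{Cq}/(Lm)$-subgaussian. The maximal inequality and a union bound over pairs of net points finish the proof. ∎

Take $q=1$ and use $J_{s,t}=J_{0,t}J_{0,s}^{-1}$. W.h.p., on all training inputs,
$$\|J_{s,t}\|,\ \|J_{s,t}^{-1}\|\le C\qquad\text{for all }s\le t.\tag{6}$$

For $\psi=(\psi_1,\dots,\psi_n)\in\mathbb R^{nm}$, the quantity $\psi^\top\Theta\psi$ is the squared norm of the parameter gradient of $\sum_i\langle\psi_i,F_\theta(x_i)\rangle$. Let $\delta_i^l$ be the gradient of this scalar in $y_i^l$, and put $p_i=\delta_i^0$. Then
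$$\delta_i^l=J_{0,l}(x_i)^{-\top}p_i,$$
and (6) gives $c\|\psi_i\|\le\|p_i\|\le C\|\psi_i\|$. For the vanilla network, the chain rule gives
$$U_l^\top\nabla_lU_{l-1}=G_{l-1},\qquad G_l:=\sum_i\delta_i^l(y_i^l)^\top,\qquad\psi^\top\Theta\psi=\sum_{l=0}^{L-1}\|G_l\|_F^2 .\tag{7}$$

### B.2 Upper bounds on the spectrum

*Proof of Theorem 1.* The bounds on $\Theta_{ii}$ follow from (6) and (7).

Fix $K$. Split $\{0,\dots,L-1\}$ into at most $K$ intervals of at most $\lceil L/K\rceil$ indices each. Let $s(l)$ be the first index of the interval containing $l$, so that $l-s(l)\le L/K$. Apply Lemma 1 with $q=1$ to every choice of $K$, interval and input. There are at most $n^3$ choices, so w.h.p.
$$\|J_{s(l),l}-I\|,\ \|J_{s(l),l}^{-1}-I\|\le CK^{-1/2}$$
in all cases.

We have $y^l=J_{s,l}y^s$ and $\delta^l=J_{s,l}^{-\top}\delta^s$. Hence $\|G_l-G_{s(l)}\|_F^2\le C/K$ whenever $\psi$ is a standard basis vector. It follows that the linear map $\psi\mapsto(G_l)_l$ is within squared Frobenius distance $CnmL/K$ of the map $\psi\mapsto(G_{s(l)})_l$. The latter has rank at most $Km^2$. The Eckart–Young theorem and $\operatorname{tr}\Theta\ge cnmL$ give (3).

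For $K=\lfloor n/4m\rfloor$, the sum in (3) has at least $nm/4$ terms of size at least $\lambda_{\rm med}$. This gives the bound on the median. For a large constant $K$, the first $Km^2$ eigenvalues carry half of the trace. This gives the bound on $\lambda_1$. ∎

*Proof of Proposition 1.* Fix one input and one output coordinate. Let $h=W_lx^{l-1}$. Let $d$ be the gradient in $x^l$, and let $d'=\phi'(h)\odot d$ be the gradient in $h$. Then $\nabla_l=d'(x^{l-1})^\top$, and
$$E_l:=W_{l+1}^\top\nabla_{l+1}-\nabla_lW_l^\top=d\,(\phi(h)-ah)^\top-(d'-ad)h^\top .$$
Since $\|d\|\le2\|d'\|$ and $\|h\|\le\Lambda\|x^{l-1}\|$, we get $\|E_l\|_F\le4b\Lambda\|\nabla_l\|_F$.

Split the layers into $\lceil L/\ell\rceil$ intervals of length at most $\ell$. In an interval starting at $s$, iterate
$$\nabla_{l+1}=W_{l+1}^{-\top}\nabla_lW_l^\top+W_{l+1}^{-\top}E_l .$$
This expresses $\nabla_l$ as a linear function of $\nabla_s$ that depends only on the weights, plus an error of norm at most $4b\Lambda^3\sum_{s\le k<l}\|\nabla_k\|_F$. Summed over layers, inputs and output coordinates, the squared errors are at most $16\Lambda^6b^2\ell^2\operatorname{tr}\Theta$. The Eckart–Young theorem applies as before. ∎

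### B.3 Lower bounds on the spectrum

Put $\lambda_0=c\log^{-5/2}n$. The next lemma is the usual Hermite argument, as in Oymak and Soltanolkotabi (2020).

**Lemma 2.** *Let $w_1,\dots,w_n\in\mathbb R^d$, with $d\le m$, have norms at least $1/2$ and pairwise cosines in $[-3/4,3/4]$. For a uniform unit vector $u$ and every $\beta\in\mathbb R^n$,*
$$\mathbb E\Big(\sum_i\beta_i|\langle u,w_i\rangle|\Big)^2\ge\frac{\lambda_0}m\|\beta\|^2 .$$

*Proof.* Replacing $u$ by a standard Gaussian vector multiplies the left side by $d$. Standard Gaussians $g,g'$ with correlation $t$ satisfy
$$\mathbb E|g||g'|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{k\ge0}\mu_kt^{2k}.$$
The second derivative is $\frac2\pi(1-t^2)^{-1/2}$, so $\mu_k\ge ck^{-5/2}$ for $k\ge1$. All entrywise powers of the cosine matrix are positive semidefinite. For $k=\lceil C\log n\rceil$, the $2k$-th power is at least $I/2$ by diagonal dominance. Keep only that term. ∎

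Backward signals depend on later layers, which prevents a direct martingale argument. We avoid this by proving a bound for all values of $p=(p_i)$ at once. For fixed $p$, the signals $J_{0,l}^{-\top}p_i$ are adapted.

At layer $l$, write $y_i=y_i^{l-1}$ and $\delta_i=J_{0,l-1}(x_i)^{-\top}p_i$. Let $u_1,\dots,u_m$ be the rows of $U_l$, or of $V_l$ for the rescaled ResNet.

**Lemma 3.** *At each layer, let $\omega_{ij}\in[1/2,2]$ and $\varsigma_{ij}\in[-1,1]$ depend only on earlier layers and on $u_j$. Define*
$$Z_{ljk}(p)=\sum_i\omega_{ij}\langle u_j,\delta_i\rangle\big(|\langle u_k,y_i\rangle|+\varsigma_{ij}\langle u_k,y_i\rangle\big).$$
*If $Lm\ge Cn\log^5n$, then w.h.p. $\sum_{l<L}\sum_{j,k}Z_{ljk}(p)^2\ge c\lambda_0L\|p\|^2$ for all $p\in\mathbb R^{nm}$.*

*Proof.* Call layer $l$ *tame* if $\|J_{0,l-1}(x_i)-I\|\le1/100$ for all $i$. By Lemma 1, w.h.p. all layers $l\le L_0:=\lfloor cL\rfloor$ are tame. We use only these layers.

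Let $r=\lfloor m/1000\rfloor$, and let $\Pi_k$ be the projection onto the span of $u_1,\dots,u_k$. Let $\mathcal A_{l,k}$ be the event that layer $l$ is tame and $\|\Pi_ky_i\|\le1/10$ for all $i$. These events decrease in $k$. For $r<k\le2r$, define the quadratic forms
$$X_{l,k}(p)=\mathbf 1[\mathcal A_{l,k-1}]\ \mathbf 1\Big[\max_i\langle u_k,y_i\rangle^2\le\frac{C\log n}m\Big]\sum_{j\le r}Z_{ljk}(p)^2,$$
$$Y_l(p)=\mathbf 1[\mathcal A_{l,2r}]\sum_i\|\Pi_r\delta_i\|^2 .$$
By Cauchy–Schwarz,
$$Z_{ljk}^2\le16\sum_i\langle u_j,\delta_i\rangle^2\sum_i\langle u_k,y_i\rangle^2 .\tag{8}$$
Therefore $\|X_{l,k}\|\le Cn\log n/m$. Also $\|Y_l\|\le2$.

*The forms $Y_l$.* Condition on the earlier layers, and suppose that layer $l$ is tame. Concentration on the sphere gives $\Pr(\mathcal A_{l,2r}^c)\le ne^{-cm}\le1/4000$. So
$$\mathbb EY_l(p)\ge\Big(\frac rm-\frac1{4000}\Big)\sum_i\|\delta_i\|^2\ge c\|p\|^2 .$$
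Since $L\ge C\log n$, the matrix Chernoff bound gives $\sum_{l\le L_0}Y_l\succeq cL\,I$ w.h.p.

*The forms $X_{l,k}$.* Reveal the rows one at a time, and condition on everything before $u_k$. The vector $u_k$ is uniform on the unit sphere of the range of $I-\Pi_{k-1}$. On $\mathcal A_{l,k-1}$, the vectors $(I-\Pi_{k-1})y_i$ have norms at least $0.89$ and pairwise inner products at most $0.54$ in absolute value. So Lemma 2 applies to them.

The two parts of $Z_{ljk}$ are even and odd in $u_k$, and hence orthogonal. Thus, for $j\le r$,
$$\mathbb EZ_{ljk}^2\ge\frac{\lambda_0}{4m}\sum_i\langle u_j,\delta_i\rangle^2 .$$
The second indicator in $X_{l,k}$ vanishes with probability at most $n^{-5}$. By (8), inserting it costs at most $Cn^{-4}\sum_i\langle u_j,\delta_i\rangle^2$, which is at most half of this lower bound. The conditional mean of $X_{l,k}$ therefore dominates $\frac{\lambda_0}{8m}Y_l$.

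Summing over $l$ and the $r$ values of $k$, the conditional means add up to at least $c\lambda_0L\,I$ w.h.p. Apply the matrix Chernoff bound again. Its failure probability is
$$nm\exp\Big(-\frac{c\lambda_0Lm}{n\log n}\Big)\le\frac1n .\qquad∎$$

*Proof of Theorem 2.* Let $s_{ij}=\operatorname{sgn}\langle u_j,y_i\rangle$. For the layers (2), $D_l$ is symmetric with eigenvectors $u_j$. So
$$\langle u_j,\delta_i^l\rangle=\omega_{ij}\langle u_j,\delta_i^{l-1}\rangle,\qquad\omega_{ij}=(a+bs_{ij})^{-1}.$$

*Twin ResNet.* The gradient in $B_l$ is $b\sum_i\delta_i^l|U_ly_i|^\top$. After multiplication by $U_l$ on the left, its entries are $bZ_{ljk}$ with $\varsigma_{ij}=0$.

*Preconditioned network.* By (4) and (7), $H_l=U_l(G_l-G_{l-1})U_l^\top$. Its $(j,k)$ entry is
$$b\sum_i(s_{ik}-s_{ij})\langle u_j,\delta_i^l\rangle\langle u_k,y_i\rangle .$$
This equals $bZ_{ljk}$ with $\varsigma_{ij}=-s_{ij}$.

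In both cases, Lemma 3 together with (1) and (6) gives $\psi^\top\Theta\psi\ge c\lambda_0\|\psi\|^2$.

*Rescaled ResNet.* The gradient in $B_l$ is $b\sum_i\delta_i^l(|V_ly_i|+V_ly_i)^\top$. Replace $\delta_i^l$ by $\delta_i^{l-1}$ and multiply by $V_l$. The entries become $bZ_{ljk}$ with $\omega_{ij}=\varsigma_{ij}=1$. The replacement changes each gradient by at most $Cb^2\sqrt n\|p\|$ in Frobenius norm. The total squared change is at most $C(n/L)\|p\|^2$, which is negligible compared with $\lambda_0\|p\|^2$.

*Diagonal blocks.* In all three models, the gradient of $\langle\psi_i,F_\theta(x_i)\rangle$ in each trainable matrix has Frobenius norm at most $Cb\|\psi_i\|$. So $\|\Theta_{ii}\|\le CLb^2\le C$.

*Vanilla network.* By (4), $\sum_l\|H_l\|_F^2\le4\sum_l\|\nabla_l\|_F^2$. So $\lambda_{\min}\ge c\lambda_0$, while $\bar\lambda\le CL$ by Theorem 1. ∎

### B.4 Training in the lazy regime

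*Proof of Theorem 3.* Put $v=\kappa(\theta-\theta_0)$. The linearized iteration is
$$v_{t+1}=v_t-\gamma\operatorname*{avg}_{i\in{\rm batch}}\mathcal J_i^\top(\mathcal J_iv_t-z_i).\tag{9}$$
The matrix $Q_t=\operatorname{avg}_i\mathcal J_i^\top\mathcal J_i$ satisfies $0\preceq Q_t\preceq I/\gamma_*$. For $\gamma\le2\gamma_*$, each step of (9) is therefore nonexpansive.

*Reduction to (9).* Consider $t\le Cn^3$. Here "poly" denotes a fixed power of $nL$. By Theorems 1 and 2, $\gamma_*$ and $1/\gamma_*$ are at most poly, so the iterates of (9) have norm at most poly.

W.h.p. all initial preactivations on the training inputs have absolute value at least $c(nL)^{-4}$. By (6), no activation pattern changes in a parameter ball of radius $1/\text{poly}$. In this ball the outputs are polynomials in the parameters, with first and second derivatives at most poly.

For $\kappa\ge(nL)^C$, a true step taken within distance $1$ of a linearized iterate thus differs from the step (9) by at most $\text{poly}/\kappa$. By induction and nonexpansiveness, the true and linearized losses differ by at most $1/(2n)$, for all labels and batches. It remains to analyse (9).

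*Lower bound.* Given the labels $z$, the mean residual of (9) is $-(I-\gamma\Theta/n)^tz$. Jensen's inequality and $\mathbb Ezz^\top=I/m$ bound the expected linearized loss from below by
$$\frac1{2nm}\sum_j\Big(1-\frac{\gamma\lambda_j}n\Big)^{2t}\ge\frac14\Big(1-\frac{2t\gamma\lambda_{\rm med}}n\Big).$$
By Theorem 1, $\gamma\lambda_{\rm med}\le2\lambda_{\rm med}/\bar\lambda\le Cm/n$. Part 1 follows.

*Upper bounds.* We use the argument of Strohmer and Vershynin (2009). Let $v^*$ be the least-norm solution of the equations $\mathcal J_iv=z_i$, so that $\|v^*\|^2\le n/\lambda_{\min}$. The error $e_t=v_t-v^*$ stays in the span of the rows of the $\mathcal J_i$. At rate $\gamma_*$,
$$\|e_{t+1}\|^2\le\|e_t\|^2-\gamma_*e_t^\top Q_te_t .$$
So $\mathbb E\|e_t\|^2$ contracts by the factor $1-\gamma_*\lambda_{\min}/n$ at each step. The expected linearized loss is then at most
$$\frac n{2\gamma_*\lambda_{\min}}\exp(-t\gamma_*\lambda_{\min}/n).$$
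Theorems 1 and 2 give parts 2 and 3. ∎

### B.5 Training beyond the lazy regime

In this subsection we assume the hypotheses of Theorem 4. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, uniformly over the networks considered. Let $\Phi_{s,t}=f_t\circ\dots\circ f_{s+1}$ denote a subnetwork at initialization.

**Lemma 4.** *With probability tending to one, $\operatorname{Lip}(\Phi_{s,t}-\mathrm{id})\lesssim\sqrt{(t-s)/L}$ for all $s<t$.*

*Proof.* Take an $L^{-3}$-net of the unit sphere with at most $L^{4m}$ points. Start a trajectory from each net point $\bar y$ at each layer $s$. Apply Lemma 1 with $q=3\sqrt{\log L}$ to all subintervals of all these trajectories. With probability tending to one, its bounds hold simultaneously, with $\Lambda_0:=e^{Cq}=n^{o(1)}$.

Call layer $l$ *critical* for a trajectory if some coordinate of $U_ly^{l-1}$ has absolute value at most $L^{-2}\|y^{l-1}\|$. Its conditional probability of being critical is at most $m^{3/2}L^{-2}\le L^{-3/2}$. A given trajectory has $20m$ or more critical layers with probability at most $L^{20m}L^{-30m}$. By a union bound, we may assume that every net trajectory has fewer.

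Fix $s$. We show by induction on $t$ that $\Phi_{s,t}$ is $2\Lambda_0$-Lipschitz. Take a unit vector $y$ whose trajectory has no zero preactivation, and a nearest net point $\bar y$. Before layer $t$, their trajectories differ by at most $2\Lambda_0L^{-3}<L^{-2}/\Lambda_0$. Their activation patterns therefore agree at all noncritical layers up to $t$. So the identity
$$J_{s,t}(y)-J_{s,t}(\bar y)=\sum_{l=s+1}^tJ_{l,t}(\bar y)\big(D_l(y)-D_l(\bar y)\big)J_{s,l-1}(y)$$
has at most $20m$ nonzero terms. Its norm is at most $80mb\Lambda_0^2\lesssim L^{-1/2}$.

The Lipschitz constant of a continuous piecewise linear map is the essential supremum of its Jacobian norm. By homogeneity it suffices to consider unit vectors, so the induction closes. The same comparison, combined with the bound on $\|J_{s,t}(\bar y)-I\|$, proves the lemma. ∎

We now compress every stable network that is too close to the initialization into $o(n)$ bits. The proof uses Maurey's sampling method, in the spirit of Bartlett et al. (2017) and Arora et al. (2018b). The step specific to tailored networks is to record the accumulated linear change at a few layers, and to sample only the nonlinear corrections.

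*Proof of Theorem 4.* Fix an initialization satisfying Lemma 4. We may assume that $\zeta\le1/10$. Set
$$S=n^{-\zeta/2}T_*,\qquad\varepsilon=n^{-\zeta/4}/\kappa,\qquad\ell=\lceil L/S\rceil,\qquad D=\lceil L/\ell\rceil,$$
$$K=S^{1/3}D^{1/2},\qquad\tau=\varepsilon\sqrt S/K .$$
Then $n\le S\le n^{3/2}$, $\ \ell/L\le2/D$, and $\frac12\min(L,S)\le D\le\min(L,S+1)$. Checking the two cases in the definition of $T_*$ gives, for large $n$,
$$K\le2n^{1-\zeta/6}<D,\qquad\tau\le\varepsilon,\qquad D^{3/4}\tau/\sqrt K=\varepsilon .\tag{10}$$

Let $\theta$ be any $\Lambda$-stable network that violates the claimed distance bound. Then $\sqrt L\|\theta-\theta_0\|\le\varepsilon\sqrt S$. In the coordinates $y^l=U_l^\top x^l$, its layers are
$$y\mapsto f_l((I+A_l)y),\qquad A_l=U_l^\top(W_l-W_l^0)U_{l-1}.$$
By Cauchy–Schwarz, $\sum_l\|A_l\|\le\varepsilon\sqrt S$.

**Step 1: merge layers into cells.** Split the layers into $D$ consecutive cells of length $\ell$, the last possibly shorter. For cell $r$, define the following.

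- $\Psi_r$ is its trained map.
- $\mathrm{id}+\nu_r$ is its initial map.
- $M_r$ is the ordered product of its matrices $I+A_l$.
- $\mu_r$ is the sum of $\|A_l\|$ over the cell.

By Lemma 4, there is a number $\beta$ with $D^{-1/2}\le\beta\lesssim D^{-1/2}$ that bounds $\operatorname{Lip}(\Phi_{s,t}-\mathrm{id})$ on all subintervals of cells. We claim that
$$\|\Psi_r(y)-M_ry-\nu_r(M_ry)\|\le e_r\|y\|,\qquad\sum_re_r\lesssim\varepsilon,\tag{11}$$
and that $\|M_r-I\|\le2\mu_r$ and $\|M_r\|\le2\Lambda$.

If $\ell=1$, we may take $e_r=0$. The bound on $\|M_r\|$ follows from stability and $\|f_l(y)\|\ge\|y\|/2$.

If $\ell\ge2$, then $\ell\le2L/S$ and $D\ge S/2$. So $\mu_r\le\sqrt\ell\,\|\theta-\theta_0\|\le\sqrt2\,\varepsilon\le1/2$, which gives both bounds on $M_r$. Let the cell be $(s,t]$. Let $y^l$ be the trained trajectory from $y^s=y$, and put $v^l=(I+A_l)\cdots(I+A_{s+1})y$. Telescoping gives
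$$y^l-\Phi_{s,l}(y)=\sum_{k=s+1}^l\big[\Phi_{k-1,l}(y^{k-1}+A_ky^{k-1})-\Phi_{k-1,l}(y^{k-1})\big].$$
Since $v^l=y+\sum_kA_kv^{k-1}$, it follows that
$$y^l-v^l=(\Phi_{s,l}(y)-y)+\sum_{k=s+1}^lA_k(y^{k-1}-v^{k-1})+O(\Lambda\beta\mu_r\|y\|).$$
Because $\mu_r\le1/2$, this yields $\max_l\|y^l-v^l\|\le C\Lambda\beta\|y\|$. Substituting back at $l=t$ gives
$$\Psi_r(y)=M_ry+\nu_r(y)+O(\Lambda\beta\mu_r\|y\|).$$
Finally, $\|\nu_r(M_ry)-\nu_r(y)\|\le2\beta\mu_r\|y\|$. So we may take $e_r=C\Lambda\beta\mu_r$, and $\sum e_r\lesssim\varepsilon\sqrt{S/D}\lesssim\varepsilon$. This proves (11).

**Step 2: define a random compressed network.** Put $P_0=I$. Scan the cells in order, accumulating $\|M_r-I\|$. When the total exceeds $\tau$, call $r$ a *reset*, set $P_r=I$, and restart the total at zero. Otherwise set $P_r=M_rP_{r-1}$.

There are at most $2\varepsilon\sqrt S/\tau=2K$ resets, and $\|P_r-I\|\le2\tau$ for all $r$. The matrix $T_r=P_r^{-1}M_rP_{r-1}$ equals $I$ except at resets.

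Let the variables $\chi_r$ be independent, equal to $D/K$ with probability $K/D$ and to zero otherwise. Starting from $w_0=x$, compute
$$v=T_rw_{r-1},\qquad w_r=v+\nu_r(v)+\chi_r\big(P_r^{-1}\nu_r(P_rv)-\nu_r(v)\big),\tag{12}$$
and output $U_LP_Dw_D$.

Apart from the initialization, this map uses only $T_r$ at resets, $P_r$ at cells with $\chi_r\ne0$, and $P_D$. When evaluating it, round the entries of these matrices to multiples of $n^{-C'}$, where $C'$ is a large constant depending on $A$.

For the analysis, put $\hat y_r=P_rw_r$ with the unrounded $P_r$. Then (12) gives
$$\hat y_r=M_r\hat y_{r-1}+\nu_r(M_r\hat y_{r-1})+\xi_r+q_r .$$
Here $q_r$ is the rounding error, and our choice of $C'$ ensures $\|q_r\|\le(\varepsilon/D)\|\hat y_{r-1}\|$. The other error is
$$\xi_r=(\chi_r-1)\big(\nu_r(P_rv)-P_r\nu_r(v)\big),$$
computed with the unrounded $P_r$ and $T_r$.

Fix a unit input $x$. Let $\|\cdot\|_{2}$ denote the $L^2$ norm over $\chi$, and put $Y=\max_r\|\hat y_r\|_2$. The $\xi_r$ are martingale differences, and
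$$\|\xi_r\|_2\lesssim\beta\tau\sqrt{D/K}\;Y.$$

**Step 3: bound the error.** Write $\Psi_{s,t}=\Psi_t\circ\dots\circ\Psi_{s+1}$ and $M_{s,t}=M_t\cdots M_{s+1}$. Split the cells into segments of $k=\lfloor1/(16\Lambda^2\beta)\rfloor$ cells, the last possibly shorter. Then $1\le k\le\sqrt D$, and the number of segments is $\lesssim\sqrt D$.

We first bound the products within a segment. With $y_r=\Psi_{s,r}(y)$,
$$M_{s,t}y=\Psi_{s,t}(y)-\sum_{r=s+1}^tM_{r,t}\big(\Psi_r(y_{r-1})-M_ry_{r-1}\big).$$
Stability and (11) give
$$\|M_{s,t}\|\le\Lambda+\Lambda\Big(2\Lambda\beta k+\sum_re_r\Big)\max_{s<r\le t}\|M_{r,t}\| .$$
The coefficient of the maximum is below $1/2$. So $\|M_{s,t}\|\le2\Lambda$ within every segment.

Now let $s$ be the start of a segment. Put $y_r=\Psi_{s,r}(\hat y_s)$ and $d_r=\hat y_r-y_r$. For $t$ in the segment,
$$d_t=\sum_{r=s+1}^tM_{r,t}\big[\nu_r(M_r\hat y_{r-1})-\nu_r(M_ry_{r-1})+\xi_r+q_r+q_r'\big],$$
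where $\|q_r'\|_2\le e_r\Lambda Y$ by (11).

The differences of $\nu_r$ contribute at most $4\Lambda^2\beta k\max_r\|d_r\|_2\le\frac14\max_r\|d_r\|_2$. The matrices $M_{r,t}$ do not depend on $\chi$, so the terms $M_{r,t}\xi_r$ are orthogonal in $L^2$. Hence
$$\max_t\|d_t\|_2\lesssim Y\Big(\sqrt k\,\beta\tau\sqrt{D/K}+\sum_{r\in\text{segment}}(e_r+\varepsilon/D)\Big).$$

The remaining trained layers amplify each segment's error by at most $\Lambda$. Telescoping over segments and using (10), we get for every $t$
$$\|\hat y_t-\Psi_{0,t}(x)\|_2\lesssim Y\big(D^{3/4}\tau/\sqrt K+\varepsilon\big)=2Y\varepsilon .$$
In particular $Y\le\Lambda+o(1)Y$, so $Y\le2\Lambda$. The output error, including the rounding of $P_D$, is therefore $\lesssim\varepsilon$ in $L^2$.

**Step 4: count.** The expected number of nonzero $\chi_r$ is $K$. By Markov's inequality, some realization has at most $3K$ of them and has root mean square error $\lesssim\varepsilon$ over the training inputs. After multiplication by $\kappa$, this error is at most $1/4$ for large $n$.

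The resulting map is specified by at most $5K+1$ rounded matrices with entries bounded by $n$, together with their positions. All such maps form a family that does not depend on $\theta$ or on the labels. By (10), its size is
$$\exp\big(O(Km^2\log n)\big)=\exp(o(n)).$$

Suppose that $\mathcal L(\theta)\le1/32$. Then the corresponding member of the family, centered and scaled as in $\mathcal L$, has root mean square error at most $1/2$ on the labels. Each wrong sign contributes at least $1/m$ to the total squared error. So at most a quarter of the $nm$ signs are wrong. For a fixed map, Hoeffding's inequality bounds the probability of this by $e^{-nm/8}$. A union bound over the family completes the proof. ∎

*Proof of Corollary 1.* By Cauchy–Schwarz, sufficient decrease and $\mathcal L(\theta_0)=1/2$,
$$\|\theta_t-\theta_0\|^2\le\Big(\sum_{s<t}\frac{\gamma_s}{\kappa^2}\Big)\Big(\sum_{s<t}\frac{\gamma_s}{\kappa^2}\|\nabla\mathcal L(\theta_s)\|^2\Big)\le\frac{t\Lambda}{\kappa^2L}\cdot\frac\Lambda2 .$$
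Now apply Theorem 4 to $\theta_t$. ∎
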